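\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{\upshape}
\spnewtheorem{thm}[defn]{Theorem}{\bfseries}{\upshape}
\spnewtheorem{lem}[defn]{Lemma}{\bfseries}{\upshape}
\spnewtheorem{expl}[defn]{Example}{\bfseries}{\upshape}
\spnewtheorem{propn}[defn]{Proposition}{\bfseries}{\upshape}
\spnewtheorem{rem}[defn]{Remark}{\bfseries}{\upshape}

\newcommand{\K}{\mathcal{K}}
\newcommand{\BL}{BL$_{\triangle\sim}$}
\newcommand{\apart}{\mathrel{\#}}

\begin{document}

\title{A short correctness proof for an amended set-satisfiability
tableau for extended fuzzy logic BL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short correctness proof for an amended tableau}
\institute{}
\maketitle

\begin{abstract}
Ku\l acka introduced a tableau calculus for \BL, the fuzzy logic BL with
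the Baaz connective and the involutive negation. Her main theorem states
that, for a finite set $\Psi$ of formulas and any $\K\subseteq[0,1]$, a
$\K$-tableau for $\Psi$ has an open branch iff some continuous t-norm and
assignment give every formula of $\Psi$ a value in $\K$. Two small
examples show that, with the definitions as printed, both implications
fail. We make two amendments, neither of which changes the shape of the
tableau: the minimum subrules record that their arguments share no
component, and components are read up to an order isomorphism of $[0,1]$.
For the amended calculus we prove the equivalence for every finite $\Psi$,
every $\K$ and the class of all continuous t-norms. The proof rests on one
local lemma and quotes only the Mostert--Shields decomposition theorem.
\end{abstract}

\section{Introduction}

In classical logic a set of formulas is satisfiable when a single
assignment makes all of them true. When truth values range over $[0,1]$,
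one may ask instead that the values of the formulas fall in a prescribed
set $\K\subseteq[0,1]$ (see \cite{Butnariu}, \cite{Navara}). We study this
question for \BL, an extension of H\'ajek's basic logic \cite{Hajek}.

Formulas of \BL\ are built from atoms and $\bar0,\bar1$ by the binary
connectives $\&,\to,\vee,\wedge$ and the unary connectives
$\triangle,\sim$, with $\leftrightarrow$ as an abbreviation. A
\emph{t-norm} is an associative, commutative, non-decreasing operation
$\star$ on $[0,1]$ with unit $1$. A continuous t-norm has the
\emph{residuum} $x\Rightarrow y=\max\{z:x\star z\le y\}$. Put $\Delta x=1$
if $1\le x$ and $\Delta x=0$ if $x<1$. An assignment $V$ of values in
$[0,1]$ to the atoms extends to an evaluation $V_\star$ of all formulas by
reading $\bar0,\bar1,\&,\to,\vee,\wedge,\triangle,\sim$ as
$0,1,\star,\Rightarrow,\max,\min,\Delta$ and $x\mapsto1-x$. A set $\Psi$
of formulas is \emph{$\K$-satisfiable} if, for some continuous t-norm
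$\star$ and some $V$, we have $V_\star(\psi)\in\K$ whenever $\psi\in\Psi$.

Ku\l acka \cite{Kulacka} defined $\K$-tableaux, which reduce this problem
to systems of inequalities. Her main result
\cite[Theorem~14]{Kulacka} says that a $\K$-tableau for a finite set
$\Psi$ has an open branch iff $\Psi$ is $\K$-satisfiable. Our aim is a
short proof of this equivalence.

The statement cannot be proved exactly as printed, because each
implication has a counterexample (Section~\ref{sec:ex}). We therefore
amend the calculus in two places.
\begin{description}
\item[(A1)] The \textbf{min} subrules are intended in \cite{Kulacka} for
arguments that lie in no common component of the t-norm, but their side
conditions do not ensure this. We add a formula that says so.
\item[(A2)] The decomposition theorem for continuous t-norms holds up to
an isomorphism, which is omitted in \cite[Theorem~4]{Kulacka}. We allow
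for the isomorphism when solving the inequalities.
\end{description}
With these amendments the equivalence holds for arbitrary $\K$, arbitrary
finite $\Psi$ and any order of expansion (Theorem~\ref{thm:main}). A
reader who takes `continuous t-norm' to mean only the ordinal sums
displayed in \cite{Kulacka} needs just (A1), and the same theorem covers
that reading.

The calculus is Ku\l acka's and generalises her tableau for BL
\cite{KulackaBL}. Such tableaux are also treated in the theses
\cite{KulackaThesis} and \cite{Lin}; our comparisons and counterexamples
concern only the text of \cite{Kulacka}. The tools we use are familiar.
Arguing from rules that preserve satisfiability in both directions is
classical \cite{Smullyan}, and invertible rules for BL appear in
\cite{Bova}. Tableaux with numerical constraints go back to H\"ahnle
\cite{Haehnle}. The reduction to finitely many components is used in
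\cite{Baaz} and \cite{Vidal}. It is also known that isomorphic t-norms may
behave differently once an involutive negation is added (see
\cite{Cintula}, \cite{Esteva}).

The proof is simpler than the one in \cite{Kulacka} in three respects.
(1)~There the given t-norm is replaced by a second one, built from a
branch, and an induction on formulas compares the two. We keep the given
t-norm until we reach a leaf, where it no longer occurs, so there is
nothing to compare. (2)~The selection of a branch and the two inductions
along it, on height and on depth, come down to one lemma about a single
rule application. (3)~The eleven cases of the side conditions are handled
by two observations about the gaps between finitely many intervals.

Section~\ref{sec:dec} states the decomposition theorem and
Section~\ref{sec:tab} defines the amended tableau. Section~\ref{sec:ex}
shows that neither amendment can be dropped. The equivalence is proved in
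Section~\ref{sec:main}, and Section~\ref{sec:end} concludes.

\section{Decomposition theorem}\label{sec:dec}

We put the decomposition theorem in a form whose clauses match the rules
of the tableau.

\begin{defn}\label{def:comp}
For $0\le a<b\le1$, the \L ukasiewicz and Product \emph{component
functions} are
\begin{align*}
x\star^L_{a,b}y&=\max\{a,x+y-b\}, &
x\star^P_{a,b}y&=a+\frac{(x-a)(y-a)}{b-a} &&(x,y\in[a,b]),\\
x\Rightarrow^L_{a,b}y&=b-x+y, &
x\Rightarrow^P_{a,b}y&=a+\frac{(y-a)(b-a)}{x-a} &&(a\le y<x\le b).
\end{align*}
We regard each as a function $f(x,y,a,b)$ from $[0,1]^4$ to $[0,1]$, with
the default value $0$ at all other arguments. A \emph{scale} is an
increasing bijection $h:[0,1]\to[0,1]$. To read $f$ \emph{in scale $h$} is
to replace it by $h^{-1}\bigl(f(h(x),h(y),h(a),h(b))\bigr)$.
\end{defn}

\begin{defn}\label{def:sum}
A \emph{component} is a triple $(a,b,K)$ with $0\le a<b\le1$ and
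$K\in\{L,P\}$. A \emph{family} is a set $C$ of components in which
distinct members have disjoint open intervals $(a,b)$. Numbers $x,y$ are
\emph{apart} in $C$, written $x\apart y$, if there is no $(a,b,K)\in C$
with $x,y\in[a,b]$. The \emph{ordinal sum of $C$ in scale $h$} is the
operation $\star$ below, with the component functions read in scale $h$:
\begin{align}
x\star y&=\begin{cases}
x\star^K_{a,b}y&\text{if }(a,b,K)\in C\text{ and }x,y\in[a,b],\\
\min\{x,y\}&\text{if }x\apart y;
\end{cases}\label{eq:star}\\
x\Rightarrow y&=\begin{cases}
1&\text{if }x\le y,\\
x\Rightarrow^K_{a,b}y&\text{if }(a,b,K)\in C\text{ and }a\le y<x\le b,\\
y&\text{if }y<x\text{ and }x\apart y.
\end{cases}\label{eq:res}
\end{align}
\end{defn}
Two components can both contain $x$ and $y$ only if $x=y$ is their common
endpoint. Both then give the value $x$ in (\ref{eq:star}), so the
definition is unambiguous.

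\begin{thm}\label{thm:dec}
(Decomposition theorem \cite{Mostert}; see \cite[Sect.~2.1]{Hajek},
\cite[Ch.~5]{Klement})
The continuous t-norms are exactly the ordinal sums (\ref{eq:star}), where
$C$ ranges over all families and $h$ over all scales. The residuum of
(\ref{eq:star}) is (\ref{eq:res}).
\end{thm}

This is the usual statement that the continuous t-norms are the isomorphic
copies of ordinal sums of affine \L ukasiewicz and Product components. The
scale is the isomorphism.

\section{$\K$-tableau for a set of formulas}\label{sec:tab}

Fix $\K\subseteq[0,1]$. The connected components of $[0,1]\setminus\K$ are
intervals $J_i$, $i\in I$. We write $c_i^-\le c_i^+$ both for the
endpoints of $J_i$ and for constants naming them.

\begin{defn}\label{def:syntax}
Let $\mathit{Var}$ consist of a distinct variable $\mu_p$ for each atom
$p$, and let $\mathit{Par}$ be an infinite set of \emph{parameters}.
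\begin{enumerate}
\item \emph{Terms} are built from variables, parameters and $0,1,c_i^\pm$
using $\min$, $\max$, $1-(\cdot)$, symbols for the four component
functions, and $\star,\Rightarrow,\Delta$. A term of the form $x\star y$,
$x\Rightarrow y$ or $\Delta x$ is \emph{active}.
\item The \emph{translation} $\tau(\psi)$ of a formula $\psi$ is the term
obtained by replacing each atom $p$ by $\mu_p$, and each connective and
truth constant by the symbol that interprets it.
\item \emph{Tableau formulas} are $x\le y$, $x<y$, $x=y$, $x\apart y$ and
$\eta_i(x)$, for terms $x,y$. Here $\eta_i(x)$ is
$(x\mathrel{\Diamond_i^-}c_i^-)\vee(c_i^+\mathrel{\Diamond_i^+}x)$, where
$\Diamond_i^\pm$ is $<$ if $c_i^\pm\in J_i$ and is $\le$ otherwise. Thus
$\eta_i(x)$ says that $x\notin J_i$.
\end{enumerate}
\end{defn}

A chain of inequalities stands for the set of its links. We write
$\Gamma[v/t]$ for the result of replacing every occurrence of the term $t$
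in $\Gamma$ by $v$.

\begin{defn}\label{def:tab}
A \emph{$\K$-tableau} for a finite set $\Psi$ of formulas is a tree. Each
node is a set of tableau formulas and carries a \emph{list}
$(a_1,b_1,K_1),\dots,(a_n,b_n,K_n)$, where $a_k,b_k\in\mathit{Par}$ and
$K_k\in\{L,P\}$. We put $b_0=0$ and $a_{n+1}=1$. The root is
$\{\eta_i(\tau(\psi)):i\in I,\ \psi\in\Psi\}$ with the empty list. A
successor inherits the list unless stated otherwise.

\medskip\noindent\textbf{Split Rule.} This is applied first, to each
$\psi\in\Psi$ in turn. For each $S\subseteq I$ it gives a successor in
which every $\eta_i(\tau(\psi))$ is replaced by its left disjunct if
$i\in S$ and by its right disjunct otherwise.

\medskip\noindent\textbf{Rules $(\star)$, $(\Rightarrow)$, $(\Delta)$.}
After the splits, a node $\Gamma$ in which no active term occurs is a
leaf. Otherwise one active term $t$ occurring in $\Gamma$ is chosen, and
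the successors are all the sets $G\cup\Gamma[v/t]$ given by the table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
t&\text{subrule}&\text{guard }G&v\\\hline
x\star y&K\in\{L,P\}&\mathcal I^K\cup\{a\le x\le b,\ a\le y\le b\}
  &x\star^K_{a,b}y\\
 &\textbf{min}&\mathcal J\cup\{x\apart y\}&\min\{x,y\}\\\hline
x\Rightarrow y&\textbf{All}&\{x\le y\}&1\\
 &K\in\{L,P\}&\mathcal I^K\cup\{a\le y<x\le b\}&x\Rightarrow^K_{a,b}y\\
 &\textbf{min}&\mathcal J\cup\{y<x,\ x\apart y\}&y\\\hline
\Delta x&\Delta1&\{1\le x\}&1\\
 &\Delta2&\{x<1\}&0
\end{array}
\]
Here $a,b$ are distinct new parameters, and $\mathcal I^K$ is any one of
the following:
\begin{itemize}
\item $\{b_k\le a<b\le a_{k+1}\}$ with $0\le k\le n$, in which case
$(a,b,K)$ is inserted in the list after its first $k$ entries;
\item $\{a=a_k<b=b_k\}$ with $1\le k\le n$ and $K_k=K$.
\end{itemize}
If $n=0$ then $\mathcal J=\emptyset$. Otherwise $\mathcal J$ is any one of
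the following:
\begin{itemize}
\item $\{b_k\le x\le a_{k+1}\}$ with $0\le k\le n$;
\item $\{a_k\le x\le b_k,\ y\le a_k\}$ or
$\{a_k\le x\le b_k,\ b_k\le y\}$ with $1\le k\le n$.
\end{itemize}
\end{defn}

Every branch is finite. Indeed, after the at most $|\Psi|$ splits,
finitely many distinct active terms occur in a node. The active terms in
$G$ and $v$ are proper subterms of $t$. So each active term in
$G\cup\Gamma[v/t]$ is $s[v/t]$ for some active term $s\ne t$ in $\Gamma$,
and their number drops at each step.

Formulas without active terms are never rewritten after the splits. In
particular, a node contains all the sets $\mathcal I^K$ chosen on the way
to it, and these imply that its list is ordered:
\begin{equation}\label{eq:order}
0\le a_1<b_1\le a_2<\dots\le a_n<b_n\le1 .
\end{equation}

\begin{defn}\label{def:open}
A \emph{solution in scale $h$} of a leaf is a map
$\sigma:\mathit{Var}\cup\mathit{Par}\to[0,1]$ that makes all its formulas
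true, when the component symbols are read in scale $h$ and $x\apart y$ is
read as
\[
\bigwedge_{k=1}^n\neg\,(a_k\le x\le b_k\ \wedge\ a_k\le y\le b_k),
\]
using the list of the leaf. A branch is \emph{$h$-open} if its leaf has a
solution in scale $h$. It is \emph{open} if it is $h$-open for some $h$.
\end{defn}

\begin{rem}\label{rem:compare}
The calculus of \cite[Definitions~8 and~9]{Kulacka} is obtained by
deleting the formulas $x\apart y$, which undoes (A1), and admitting only
the identity scale, which undoes (A2). The sets $\mathcal I^K$ are its
Cases 1--4 and 10, and the sets $\mathcal J$ are its Cases 5--9 and 11.
The arguments of $t$ always survive in $v$ or in an inequality of $G$, so
the formulas $x\apart y$ contribute no extra active terms and the trees
have the same shape.

The remaining differences are notational. In \cite{Kulacka} the formulas
without active terms are tested at every node, but all of them reach the
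leaf. Component terms are written out there in real arithmetic. Each such
term is accompanied by its guard and is rewritten together with it, so in
a solution the default value of Definition~\ref{def:comp} is never used
and the two readings agree.
\end{rem}

\section{Examples}\label{sec:ex}

The following examples refute the two implications of
\cite[Theorem~14]{Kulacka} as printed. Each remains a counterexample if
only the other amendment is made.

\begin{expl}\label{ex:apart}
\emph{Without (A1), an unsatisfiable set can have an open branch.}
Let $\K=[0,\frac12)$ and
\[
\Psi=\{(p\,\&\,q)\wedge(q\,\&\,p),\ \ {\sim}((p\,\&\,q)\vee(q\,\&\,p))\}.
\]
By commutativity the values of the two formulas add up to $1$, so $\Psi$
is not $\K$-satisfiable. Put $s=\mu_p\star\mu_q$ and
$s'=\mu_q\star\mu_p$. In every tableau for $\Psi$ the splits produce the
node
\[
\{\min\{s,s'\}<\tfrac12,\ \ 1-\max\{s,s'\}<\tfrac12\}.
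\]
Follow the subrule \textbf{min} for whichever of $s,s'$ is expanded first;
at this point $\mathcal J=\emptyset$. Follow the subrule $L$ for the
other. Take the identity scale, $\mu_p=\mu_q=\frac23$, $a=0$ and $b=1$.
The two replacement terms have values $\frac23$ and $\frac13$, and all
inequalities of the leaf hold. Only the formula added by (A1) fails: a
component chosen later has covered the arguments of the earlier
\textbf{min} step.
\end{expl}

\begin{expl}\label{ex:scale}
\emph{Without (A2), a satisfiable set can have no open branch.}
Let $\K=(\frac12,1]$ and $\Psi=\{p,\ p\to\bar0\}$. The ordinal sum of
$\{(0,1,L)\}$ in scale $h(z)=z^2$ is the continuous t-norm
\[
x\star y=\sqrt{\max\{0,x^2+y^2-1\}},\qquad\text{with}\quad
x\Rightarrow0=\sqrt{1-x^2}.
\]
For $V(p)=1/\sqrt2$ both formulas have the value $1/\sqrt2$, so $\Psi$ is
$\K$-satisfiable.

The only active term in the tableau is $\mu_p\Rightarrow0$. In a solution
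of any leaf, both $\mu_p$ and the replacement term $v$ must lie outside
$[0,\frac12]$. This excludes \textbf{All}, whose guard is $\mu_p\le0$, and
\textbf{min}, where $v=0$. The guards of $L$ and $P$ force $a=0$ and
$\mu_p\le b\le1$. In the identity scale $P$ then gives $v=0$, and $L$
gives $v=b-\mu_p\in[0,\frac12)$. So no leaf has a solution in that scale.
\end{expl}

\section{Finite $\K$-satisfiability}\label{sec:main}

We use one notion of model for all nodes. Its family may be larger than
the list of the node, which lets the t-norm stay fixed while the list
grows.

\begin{defn}\label{def:model}
An \emph{interpretation} is a triple $(h,C,\sigma)$, where $h$ is a scale,
$C$ is a family and $\sigma:\mathit{Var}\cup\mathit{Par}\to[0,1]$. It
reads the component symbols in scale $h$, the symbols $\star,\Rightarrow$
by (\ref{eq:star}) and (\ref{eq:res}), and $\apart$ as apartness in $C$.
Every term thus has a value in $[0,1]$. The interpretation is a
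\emph{model} of a node if all formulas of the node are true and every
triple in its list denotes a member of $C$.
\end{defn}

\begin{lem}\label{lem:step}
Let $\Gamma$ be a node that is not a leaf.
\begin{enumerate}
\item Every model of a successor of $\Gamma$ is a model of $\Gamma$.
\item If $(h,C,\sigma)$ is a model of $\Gamma$, then some successor of
$\Gamma$ has a model $(h,C,\sigma')$.
\end{enumerate}
\end{lem}

\begin{proof}
For the Split Rule, both parts say that a set of disjunctions is true iff
a true disjunct can be chosen from each. For the other rules, each row of
the table corresponds to one clause of (\ref{eq:star}), (\ref{eq:res}) or
the definition of $\Delta$. This gives the following.
\begin{quote}
$(*)$ Suppose that $G$ is true and, for the subrules $L$ and $P$, that
$(a,b,K)$ denotes a member of $C$. Then $t$ and $v$ have the same value,
so $\Gamma$ is true iff $\Gamma[v/t]$ is true.
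\end{quote}

1. In a model of $G\cup\Gamma[v/t]$ the hypothesis of $(*)$ holds, because
the triple $(a,b,K)$, if there is one, is either listed or equated by $G$
with a listed triple. So $\Gamma$ is true, and its list is part of the
list of the successor.

2. Take a clause that gives the value of $t$ in $(h,C,\sigma)$, and follow
the corresponding subrule. By $(*)$ it is enough to meet the hypothesis of
$(*)$, which also takes care of any new entry in the list. For
\textbf{All}, $\Delta1$ and $\Delta2$ the guard is the condition of the
clause. For the remaining subrules we use (\ref{eq:order}), and call the
intervals $[b_k,a_{k+1}]$, $0\le k\le n$, \emph{gaps}.

If the clause uses a component $(\alpha,\beta,K)\in C$, give the new
parameters $a,b$ the values $\alpha,\beta$. This does not affect $\Gamma$,
and makes the inequalities on $x,y$ in the guard true. Distinct members of
$C$ have disjoint interiors, so this component is listed or lies in a gap.
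Hence some $\mathcal I^K$ is true.

If the clause has the condition $x\apart y$, only $\mathcal J$ remains to
be chosen. Either $x$ lies in a gap, or $x$ lies in some $[a_k,b_k]$ and
then $y$ does not. Hence some $\mathcal J$ is true.
\qed
\end{proof}

\begin{thm}\label{thm:main}
Let $\K\subseteq[0,1]$ be arbitrary, let $\Psi$ be a finite set of
formulas of \BL, and let $\mathcal T$ be any $\K$-tableau for $\Psi$ in
the amended calculus of Definitions~\ref{def:tab} and~\ref{def:open}.
Then $\mathcal T$ has an open branch iff $\Psi$ is $\K$-satisfiable.

More precisely, for each scale $h$, $\mathcal T$ has an $h$-open branch
iff $\Psi$ is $\K$-satisfiable by an ordinal sum in scale $h$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:dec} the first assertion follows from the second. Fix
$h$ and consider only interpretations with this scale.

In $(h,C,\sigma)$ the term $\tau(\psi)$ has the value $V_\star(\psi)$,
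where $\star$ is the ordinal sum of $C$ and $V(p)=\sigma(\mu_p)$. The root
says that these values avoid every $J_i$, that is, lie in $\K$. So $\Psi$
is $\K$-satisfiable by an ordinal sum in scale $h$ iff the root has a
model. Since branches are finite, Lemma~\ref{lem:step} shows that the root
has a model iff some leaf has a model.

Finally, a leaf has a model iff it has a solution in scale $h$. If
$\sigma$ is a solution, then by (\ref{eq:order}) the listed triples denote
a family $C$, and $(h,C,\sigma)$ is a model. Conversely, let
$(h,C,\sigma)$ be a model. The leaf has no active terms, so the values of
its terms do not depend on $C$. Numbers that are apart in $C$ lie in no
common listed component. Hence $\sigma$ is a solution.
\qed
\end{proof}

By Lemma~\ref{lem:step}(1), a solution of a leaf displays a witness for
$\Psi$: the ordinal sum of the listed components in the scale of the
solution, with $V(p)=\sigma(\mu_p)$.

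For the identity scale, Theorem~\ref{thm:main} is the equivalence for the
ordinal sums displayed in \cite{Kulacka}, with (A1) as the only amendment.
Deleting formulas from a leaf preserves its solutions. So a finite set
that is $\K$-satisfiable by such a sum also has an open branch in every
unamended tableau. By Example~\ref{ex:apart} the converse fails.

Although (A2) quantifies over scales, openness is still a question of real
arithmetic. The next result, which was not needed above, removes the scale
by Ackermann's device of replacing a function by finitely many of its
values \cite{Ackermann}.

\begin{propn}\label{prop:arith}
For each leaf $\Lambda$ there is a system of quantifier-free conditions
over the ordered field $\mathbb R$, with finitely many unknowns and with
the constants $c_i^\pm$, that is solvable iff $\Lambda$ has a solution in
some scale. If $I$ is finite, the system is finite and can be computed
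from $\Lambda$.
\end{propn}

\begin{proof}
Let $X$ be the finite set consisting of $0$, $1$ and the terms occurring
in $\Lambda$, subterms included, other than the $c_i^\pm$. (These
constants occur only as whole sides of inequalities.) For $s\in X$ take
unknowns $u_s,w_s\in[0,1]$, standing for the value of $s$ and its image
under the scale. Impose:
\begin{enumerate}
\item $u_0=w_0=0$, $u_1=w_1=1$, and $u_s<u_{s'}\leftrightarrow w_s<w_{s'}$
for all $s,s'\in X$;
\item for each compound term $s=f(s_1,\dots,s_m)$ in $X$, the condition
$w_s=f(w_{s_1},\dots,w_{s_m})$ if $f$ is a component symbol, read as in
the identity scale, and $u_s=f(u_{s_1},\dots,u_{s_m})$ otherwise;
\item the formulas of $\Lambda$, with $\apart$ written out and each side
$s\in X$ replaced by $u_s$.
\end{enumerate}
These are Boolean combinations of polynomial inequalities, and a solution
of $\Lambda$ in any scale yields numbers satisfying them. Conversely,
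given such numbers, by condition~1 the points $(u_s,w_s)$ lie on the graph
of a piecewise linear scale $h$. Put $\sigma(s)=u_s$ for the variables and
parameters in $X$, and extend $\sigma$ arbitrarily. By condition~2 and
induction, each $s\in X$ has the value $u_s$ in scale $h$. By condition~3,
$\sigma$ is a solution.
\qed
\end{proof}

\section{Conclusion and further research}\label{sec:end}

With amendments (A1) and (A2), Ku\l acka's tableaux characterise
$\K$-satisfiability of finite sets of formulas of \BL, because each rule
restates the clauses that define one operation.

If $\K$ is a finite union of intervals with rational endpoints, the
tableau is finite. Theorem~\ref{thm:main}, Proposition~\ref{prop:arith}
and the decidability of the first-order theory of the real field
\cite{Tarski} then give a decision procedure for $\K$-satisfiability of
finite sets over all continuous t-norms. For rational $r$ this includes
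the cases $\K=[r,1]$ and $\K=\{r\}$, called weak and strong
$r$-satisfiability in \cite{Kulacka}. It would be useful to know how much
the order conditions of Proposition~\ref{prop:arith} cost in a solver such
as that of \cite{Vidal}.

\end{document}
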